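# Exactly Uniform Streaming Stratified Sampling: Tight Probability-One Variance Bounds for Steady Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Shih, Srivastava, Tirthapura and Xu proved that streaming stratified random sampling (SRS) over $r$ strata loses a factor $\Omega(r)$ in variance. Their hard stream makes the standard deviation of one stratum jump. We study *steady* streams, in which no standard deviation rises. Our samplers hold at most $M$ records and none outside the sample, are exactly uniform given the per-stratum sample sizes, and meet their variance bound with probability one.

Suppose the data grow by a known factor $e^L$ and each stratum is much larger than its Neyman allocation. We show that the optimal ratio to the offline variance is
$$r\tanh(L/2r),$$
up to an additive 1 and a factor that tends to 1 as $M/r$ grows. This is about $L/2$ for $L\ll r$, and it tends to $r$ for large $L$. The lower bound holds on one stream, known in advance, with all standard deviations equal to 1. It does not extend to guarantees in expectation.

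The upper bound comes from a new reservoir algorithm that lets the guaranteed sample size of a stratum grow, with exact uniformity and without rereading data. We also show that the earlier algorithm S-VOILA is not uniform within strata, contrary to its published analysis.

## 1 Introduction

A stratified random sample divides a memory budget among the strata of a data set and samples uniformly within each. Neyman allocation [12] gives stratum $i$ a share proportional to $n_i\sigma_i$, its size times its standard deviation. The algorithm VOILA of Nguyen et al. [13] computes the optimal allocation when some strata are too small to fill their share.

On a stream the optimal allocation moves, and discarded records cannot be recovered. The $\Omega(r)$ lower bound of [13] exploits this with an outlier that suddenly raises one $\sigma_i$. It is natural to hope that streaming costs little when this does not happen.

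There is, however, a second obstacle. Take two strata with equal standard deviations and 1000 records each, and let $M=100$. The optimal allocation is $(50,50)$. After 8000 more records arrive in the first stratum, it is $(90,10)$. The desired sampling rate has fallen in both strata, so this looks easy to follow. But a uniform sample of 90 records must sometimes lie entirely among the first 1000. A sampler that was certain to hold only 50 of those can never produce it.

To stay uniform, a sampler must therefore randomize its allocation and leave room for every possible future. We determine what this costs and give a sampler that pays no more.

### 1.1 Our Contributions

All the bounds below concern *valid* samplers (Definition 1), which are exactly uniform and hold no records outside the sample. All guarantees are required with probability one.

**– Growing a Uniform Sample:** Suppose each stratum has a quota, revealed online, that never decreases and never increases as a fraction of the stratum. If the quotas total at most $B$, memory $B+3\sqrt{rB}+3r$ suffices to meet all of them, rounded down, at all times (Theorem 1).

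**– Lower Bound with Constant Variances:** There is a stream with every $\sigma_i=1$, growing by a factor of at most $e^L$, on which every valid sampler has variance ratio at least $r\tanh(L/2r)-\frac12$ (Theorem 2). Thus the factor $r$ of [13] arises, with leading constant 1, without outliers and without any uncertainty about the input.

**– Matching Algorithm:** On steady streams with a known growth bound, the ratio $r\tanh(L/2r)+1$ is achievable, up to a factor that tends to 1 when $M/r$ is large and the strata are highly abundant (Theorem 3). For $r=177$, as in the experiments of [13], and millionfold growth, the limiting optimal ratio lies between 6.4 and 8.

**– Bounded Strata:** For fixed, known $\sigma_i$ within a constant factor of each other, holding at least VOILA's size-$m$ allocation throughout a stream of length $N$ takes worst-case memory $(1\pm o(1))\,m\ln(N/m)$, when $1\ll\ln(N/m)\ll r\le m$ (Theorem 4).

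**– A Correction:** A five-record stream refutes the uniformity claim for S-VOILA in [13, Lemma 5] (Observation 1).

### 1.2 Related Work

The closest work is [13], together with its conference version [14]. For abundant strata it gives the $\Omega(r)$ lower bound and notes that equal allocation loses a factor of about $r$. It gives no separate bound for steady streams.

Reservoir sampling [16] maintains a uniform sample of fixed size. Gemulla, Lehner and Haas [7] and Al-Kateb, Lee and Wang [2] observed that such a sample cannot be enlarged exactly without returning to the data. The former reread data. The latter accept approximate uniformity, as does the stratified scheme of [1]. Lemma 4 is their observation applied to all strata jointly. Gemulla, Haas and Lehner [6] found uniformity errors in several other bounded-size schemes. Ting [15] obtains unbiased estimators from adaptive thresholds, including thresholds that let strata share a budget. For sliding windows, Braverman, Ostrovsky and Zaniolo [3] replaced probabilistic resource bounds by deterministic ones. We know of no earlier stratified sampler that combines exact uniformity, a hard memory bound, and growing sample sizes guaranteed with probability one.

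Our sampling distribution is a reweighting of Hájek's rejective sampling [8]. The eviction step is a coupling form of Efron's monotonicity theorem [5].

## 2 Overview

### 2.1 Preliminaries

Time $t$ is the number of records seen. Stratum $i$ has $n_i$ records and standard deviation $\sigma_i$, computed with divisor $n_i-1$ and set to 0 if $n_i\le1$. Its *weight* is $w_i=n_i\sigma_i$, and $W=\sum_i w_i$. Weights never decrease, because the sum of squared deviations is nondecreasing and so is $n^2/(n-1)$ for $n\ge2$. We measure the growth of the data by $W$, which is proportional to $t$ when all $\sigma_i$ equal one constant.

An SRS with allocation $s=(s_1,\dots,s_r)$ estimates the population mean with variance $V/t^2$, where [4]
$$V=\sum_i\frac{w_i^2}{s_i}-F,\qquad F=\sum_i n_i\sigma_i^2. \tag{1}$$
Sums range over nonempty strata, and $V=\infty$ if one of them has no sample.

As in [13], the benchmark $V^*$ is the optimum of (1) over real allocations with $s_i\le n_i$ and $\sum_i s_i\le M$. By Cauchy–Schwarz, $V^*\ge W^2/M-F$, with equality if the Neyman allocation $Mw_i/W$ is feasible. For $\eta<1$, the strata are *$\eta$-abundant* if $Mw_i/W\le\eta n_i$ for all $i$. In that case $F\le\eta W^2/M$, so
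$$V^*\ge(1-\eta)W^2/M. \tag{2}$$

**Definition 1.** A *sampler with memory $M$* holds at time $t$ a random set $S(t)$ of at most $M$ records, with $S(0)=\emptyset$ and $S(t)\subseteq S(t-1)\cup\{\text{record }t\}$. It may keep arbitrary side statistics. It is *valid* if, for every fixed stream and time, any two sets with the same allocation are equally likely to be $S(t)$.

Validity says that, given the allocation, the per-stratum samples are independent and uniform. This is the hypothesis under which (1) is derived. The approximation guarantee in [13] asks for uniform samples and $V\le\alpha V^*$, without discussing random allocations. We require both for every allocation that can occur.

### 2.2 S-VOILA Is Not Uniform

S-VOILA loads the first $M$ records and gives every record a random key. It accepts an arriving record if the key is at most the smallest key discarded from that stratum. It then discards the largest key from the stratum that minimizes $n_i\sigma_i/s_i$.

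**Observation 1.** *S-VOILA can give records of the same stratum different inclusion probabilities.*

*Proof.* Let $M=3$. Send the values $0,10$ to stratum 2 and then $0,1,100$ to stratum 1, one at a time. The fourth record is accepted, and stratum 1 discards the larger of its two keys. The fifth is accepted unless its key is the largest of the three in stratum 1. If it is accepted, the eviction comes from stratum 2. The inclusion probabilities in stratum 1 are therefore $\frac12,\frac12,\frac23$. ∎

The proof of [13, Lemma 5] correctly shows that stratum $i$ holds its $s_i$ smallest keys. Uniformity does not follow, because $s_i$ depends on the keys. We do not claim that the resulting estimator is biased.

### 2.3 Solution Overview

Our main finding is that a valid sampler pays for the *sum of the peaks* of its guaranteed sample sizes, whereas an offline sampler pays only for their current sum. Section 3 shows that little more than the sum of the peaks is enough. Section 4 shows that it is necessary, and then finds the best way to spend a budget that cannot be reused. Section 5 treats bounded strata.

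## 3 Growing a Stratified Sample under Quotas

**Definition 2.** Real numbers $x_i(t)$, determined by the first $t$ records, are *admissible quotas* if $x_i=0$ while stratum $i$ is empty, and afterwards:

1. $0<x_i\le n_i$;
2. $x_i$ is nondecreasing;
3. $x_i/n_i$ is nonincreasing.

In particular, $x_i$ changes only when stratum $i$ receives a record. Throughout this section we assume
$$\sum_i x_i(t)\le B\ \text{ for all }t,\qquad M\ge B+3\sqrt{rB}+3r. \tag{3}$$
We first multiply all quotas by $B/(B+1)$. This keeps them admissible, lowers each by less than 1, and ensures $x_i<n_i$ for nonempty strata. We will maintain $s_i>x_i$ for the scaled quotas, which gives $s_i\ge\lfloor x_i\rfloor$ for the original ones.

### 3.1 The Target Distribution

Write $z_+=\max(z,0)$. For a nonempty stratum, define
$$\theta_i=\frac{x_i}{n_i-x_i},\qquad \varphi_i(s)=\theta_i^{\,s}\,(s-x_i)_+,\qquad G_i(s)=\binom{n_i}{s}\varphi_i(s).$$
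For a set $C$ of nonempty strata, let $\nu_{C,k}$ be the distribution on $k$-subsets of their records in which a set with allocation $s$ has probability proportional to $\prod_{i\in C}\varphi_i(s_i)$. Its normalizing constant is $G_C(k)$, where $G_C$ is the convolution of the $G_i$ for $i\in C$. For empty $C$, $G_C$ is the unit mass at 0.

Each $G_i$ is a product of log-concave sequences, and so is log-concave with interval support. Convolution preserves this property [9]. In particular, $G_C$ is unimodal.

At each time $t\ge M$ our sample will have law $\nu_{C,M}$, with $C$ the set of all nonempty strata. This law exists because $\sum_{i\in C}(\lfloor x_i\rfloor+1)\le M\le t$. It is uniform given the allocation, and it always meets the quotas. What must be shown is that it can be maintained on a stream.

**Lemma 1.** *Let $X=\sum_{i\in C}x_i$. Every mode of $G_C$ is at most $M-1-(B-X)$.*

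*Proof.* The claim is clear for empty $C$. Consider one stratum, drop its subscript, and put $\beta(s)=\binom ns\theta^s$ and $y=s-x$. For $s>x$,
$$(s+1)\beta(s+1)=(n-s)\theta\beta(s)\le x\beta(s).$$
Multiply by $y(y+1)$, sum over $s>x$, and shift the index on the left. The term missing on the left has $0<y\le1$ and is nonpositive, so we may add it. This gives
$$\sum_{s>x}(x+y)\,y(y-1)\beta(s)\le x\sum_{s>x}y(y+1)\beta(s).$$
Since $G(s)=y\beta(s)$ for $s>x$, this says that $\mathbb E[y(y-1)]\le2x$ when $s$ is drawn in proportion to $G$. By Jensen's inequality, $\mathbb Ey\le1+\sqrt{2x}$.

Now draw $k$ in proportion to $G_C$. Summing over strata gives $\mathbb Ek\le X+r+\sqrt{2rB}$. Let $k^*$ be a mode. The sequence $G_C$ vanishes below $X$ and is nondecreasing up to $k^*$, so $\mathbb Ek\ge(X+k^*)/2$. Hence $k^*\le X+2r+2\sqrt{2rB}$, and (3) completes the proof. ∎

### 3.2 Evicting One Record

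Let $P$ and $Q$ be finitely supported sequences on the integers, where $P\ge0$ has as its support a nonempty interval $I$. Put $c=\sum Q/\sum P$. We write $Q\preceq P$ if
$$\sum_{s\ge k}Q(s)\le c\sum_{s\ge k}P(s)\quad\text{for all }k.$$
This relation is preserved by adding two sequences $Q$. For nonzero $Q\ge0$, it is stochastic domination of the normalized sequences.

**Observation 2.** *Suppose that $\sum Q\ge0$, that $Q\ge0$ to the left of $I$, that $Q=0$ to the right of $I$, and that $(Q/P)_+$ is nonincreasing on $I$. Then $Q\preceq P$.*

*Proof.* Since $c\ge0$, the points of $I$ where $Q>cP$ form an initial segment. So $Q-cP$ is nonnegative up to some point and nonpositive afterwards. Its total is zero, so its upper tail sums are nonpositive. ∎

**Lemma 2** (after Efron [5]). *If $G_C(k)$ and $G_C(k-1)$ are positive, a sample from $\nu_{C,k}$ can be turned into a sample from $\nu_{C,k-1}$ by deleting one record.*

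*Proof.* We choose a stratum using only the allocation and fresh randomness, and then delete a uniformly random record from its sample. It suffices to obtain the correct law for the allocation. We use induction on $|C|$; one stratum is trivial.

Fix $j\in C$ and let $H=G_{C\setminus\{j\}}$. Under $\nu_{C,k}$, the count $Z_k$ of stratum $j$ has law proportional to $G_j(s)H(k-s)$. By log-concavity, $H(k-1-s)/H(k-s)$ is nonincreasing in $s$. Any mass of $Z_{k-1}$ outside the support of $Z_k$ lies to its left. Observation 2 gives $Z_{k-1}\le_{\rm st}Z_k$. Exchanging the roles of $G_j$ and $H$ gives $Z_k\le_{\rm st}Z_{k-1}+1$.

The quantile coupling therefore has $Z_k-Z_{k-1}\in\{0,1\}$. Draw $Z_{k-1}$ from this coupling, given the observed $Z_k$. If the difference is 1, choose stratum $j$. The other strata keep their total and already have the correct conditional law. If the difference is 0, apply the induction hypothesis to the other strata. ∎

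### 3.3 Processing an Arrival

Suppose at least $M$ records have been seen and a record $e$ arrives in stratum $i$. Drop the subscript $i$ and use primes for values after the arrival, so that $n'=n+1$. Let $C$ be the set of other nonempty strata, and let $H=G_C$.

Under the target laws before and after the arrival, the counts $Z$ and $Z'$ of stratum $i$ have distributions $\pi$ and $\pi'$ proportional to
$$P(s)=\binom ns\varphi(s)H(M-s),\qquad P'(s)=\binom{n+1}s\varphi'(s)H(M-s).$$
If $n=0$, then $Z=0$ and $Z'=1$. Let $Y$ be the number of records of stratum $i$ *other than $e$* under the new target law.

**Lemma 3.** $Y\le_{\rm st}Z\le_{\rm st}Z'$.

*Proof.* The case $n=0$ is immediate, so let $n\ge1$. Put $\delta=x'-x$ and $p'=x'/(n+1)$. Admissibility gives $x\ge np'$, and hence $0\le\delta\le p'<1$. It follows that
$$\frac{x}{n+1-x}\le\theta'\le\theta,\qquad \theta'(1-\delta)\ge\theta'(1-p')=p'\ge\delta. \tag{4}$$

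*Step 1: $Z\le_{\rm st}Z'$.* On the support of $P'$,
$$\frac{P(s)}{P'(s)}=\frac{n+1-s}{n+1}\Big(\frac\theta{\theta'}\Big)^s\cdot\frac{s-x}{s-x'}.$$
The last factor is nonincreasing. Passing from $s>x$ to $s+1$ multiplies the remaining factors by
$$\frac{n-s}{n+1-s}\cdot\frac\theta{\theta'}\le\frac{n-x}{n+1-x}\cdot\frac\theta{\theta'}\le1,$$
by (4). Any mass of $P$ outside the support of $P'$ has $s\le x'$, and so lies to its left. Observation 2 gives $P\preceq P'$.

*Step 2: splitting the law of $Y$.* Distinguishing whether $e$ is sampled shows that $\Pr[Y=s]$ is proportional to
$$\binom ns\big[\varphi'(s)H(M-s)+\varphi'(s+1)H(M-s-1)\big]=Q_1(s)+Q_2(s),$$
where, with $D(s)=H(M-s-1)-H(M-s)$,
$$Q_1(s)=\binom ns\big[\varphi'(s)+\varphi'(s+1)\big]H(M-s),\qquad Q_2(s)=\binom ns\varphi'(s+1)D(s).$$
We show that $Q_1\preceq P$ and $Q_2\preceq P$. Let $I$ be the support of $P$. To the right of $I$, either $s>n$ or $M-s$ is below the support of $H$. In both cases $Q_1(s)=Q_2(s)=0$.

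*Step 3: $Q_1\preceq P$.* We have $Q_1\ge0$. On $I$, with $y=s-x$,
$$\frac{Q_1(s)}{P(s)}=\Big(\frac{\theta'}\theta\Big)^s\max\Big\{\theta'+\frac{\theta'(1-\delta)}y,\ \ 1+\theta'+\frac{\theta'(1-\delta)-\delta}y\Big\}.$$
This is nonincreasing by (4), so Observation 2 applies.

*Step 4: $Q_2\preceq P$.* Choose $s^*$ so that $M-s^*$ is a mode of $H$. Then $D(s)\ge0$ for $s<s^*$ and $D(s)\le0$ for $s\ge s^*$. The quotas in $C$ total at most $B-x$, so Lemma 1 gives $s^*\ge x+1$.

To the left of $I$, either $s\le x$ or $M-s$ is above the support of $H$. In both cases $s<s^*$, so $Q_2(s)\ge0$.

For $s>x$, the function
$$g(s)=\frac{\varphi'(s+1)}{\varphi(s)}=\theta'\Big(\frac{\theta'}\theta\Big)^s\,\frac{y+1-\delta}y$$
is positive and nonincreasing. On $I$ we have
$$\frac{Q_2(s)}{P(s)}=g(s)\Big(\frac{H(M-s-1)}{H(M-s)}-1\Big),$$
whose positive part is nonincreasing because $H$ is log-concave.

It remains to check that $\sum Q_2\ge0$. Let $T=G*H$. By Lemma 1 its modes are at most $M-1$. Dropping the nonnegative terms with $s\le x$ and using the sign change of $D$ at $s^*$, we get
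$$\sum_sQ_2(s)\ge\sum_{s>x}g(s)G(s)D(s)\ge g(s^*)\sum_sG(s)D(s)=g(s^*)\big(T(M-1)-T(M)\big)\ge0.$$
Observation 2 applies. Hence $Q_1+Q_2\preceq P$, which says that $Y\le_{\rm st}Z$. ∎

Define $J(s)=\Pr[Z'\ge s]-\Pr[Z\ge s]$. Since $\Pr[Y\ge s]=\Pr[Z'\ge s]-\frac s{n+1}\pi'(s)$, Lemma 3 states that
$$0\le J(s)\le\frac s{n+1}\pi'(s). \tag{5}$$

> **Algorithm 1: QuotaSample.** Keep the first $M$ records. When a later record $e$ arrives in stratum $i$, compute $\pi$, $\pi'$ and $J$. Let $s$ be the current sample size of stratum $i$, and make one of three moves.
>
> 1. **Grow**, with probability $J(s+1)/\pi(s)$. Insert $e$, and evict one record from the other strata using Lemma 2.
> 2. **Replace**, with probability $\big(\frac s{n+1}\pi'(s)-J(s)\big)/\pi(s)$. Put $e$ in place of a uniformly random sampled record of stratum $i$.
> 3. **Skip**, with probability $\big(1-\frac s{n+1}\big)\pi'(s)/\pi(s)$. Discard $e$.

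**Theorem 1.** *For admissible quotas satisfying (3), QuotaSample is a valid sampler with memory $M$. With probability one, every nonempty stratum has $s_i\ge\max(1,\lfloor x_i\rfloor)$ at all times.*

*Proof.* Up to time $M$ every record is held, and at time $M$ this is the target law. Assume the target law holds before a later arrival. The three numerators are nonnegative by (5), and their sum is $J(s+1)-J(s)+\pi'(s)=\pi(s)$. So the probabilities are well defined, and all three numerators vanish when $\pi(s)=0$. If Grow has positive probability, then $\pi'(s+1)>0$ by (5). Thus $H(M-s-1)>0$, and Lemma 2 applies.

After the move, stratum $i$ has $s$ sampled records and omits $e$ with probability $(1-\frac s{n+1})\pi'(s)$. It has $s$ sampled records including $e$ after growing from $s-1$ or replacing at $s$. This has total probability
$$J(s)+\Big(\frac s{n+1}\pi'(s)-J(s)\Big)=\frac s{n+1}\pi'(s).$$
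In each case its older sampled records form a uniform subset of the appropriate size, and the other strata independently have law $\nu_{C,M-s}$. This is the new target law. ∎

Besides the sample, the algorithm keeps the $2r$ numbers $n_i,x_i$ between arrivals. Computing the convolutions directly takes $O(rM^2)$ exact arithmetic operations per record and $O(rM)$ numbers of scratch space. As in [13], the memory bound counts records only.

## 4 Streaming SRS on Steady Streams

### 4.1 A Lower Bound with Constant Variances

Call an allocation *possible* at time $t$ if it has positive probability at that time. Allocations are compared coordinatewise.

**Lemma 4.** *Fix a valid sampler with memory $M$. Suppose every stratum that appears in the stream has at least $M$ records by time $t_0$. For any $t_0\le t_1\le\dots\le t_k$, there are allocations $s^1\ge\dots\ge s^k$ such that $s^j$ is possible at time $t_j$.*

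*Proof.* Choose any possible $s^k$ and work backwards. Given $s^j$, choose a set $A$ with this allocation among the first $t_0$ records. By validity, $S(t_j)=A$ with positive probability. On that event $A\subseteq S(t_{j-1})$. So some allocation $s^{j-1}\ge s^j$ is possible at time $t_{j-1}$. ∎

**The stream.** Fix $L>0$ and an integer $q\ge M$. Let $N_0=rq$ and $N_j=\lfloor N_0e^{jL/r}\rfloor$ for $1\le j\le r$. First send $q$ records to each stratum. Then, for each $j$, send records $N_{j-1}+1,\dots,N_j$ to stratum $j$.

The first value in each stratum is 0. When a stratum has $k\ge1$ records with mean $\mu$, its next value is $\mu+(-1)^k\sqrt{(k+1)/k}$. This adds exactly 1 to the sum of squared deviations, so $\sigma_i=1$ whenever $n_i\ge2$. From time $N_0$ on, $W=F=t$ and the strata are $(M/N_0)$-abundant.

**Theorem 2.** *Let $M\ge r\ge2$. Suppose a valid sampler with memory $M$ has $V\le\alpha V^*$ with probability one at the times $N_1,\dots,N_r$ of this stream. Then*
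$$\alpha\ge r\tanh(L/2r)-\tfrac12 .$$

*Proof.* At these times $V^*=t^2/M-F>0$. So $\alpha\ge1$, and $V+F\le\alpha(V^*+F)=\alpha t^2/M$. Apply Lemma 4 with $t_j=N_j$, and let $s=s^1$. Then $\sum_i s_i\le M$. With $d_i=N_i-N_{i-1}$, this single allocation satisfies
$$\sum_{i\le j}\frac{d_i^2}{s_i}\le\frac\alpha MN_j^2\qquad(1\le j\le r). \tag{6}$$

Let $c_j=1/(N_j+N_{j-1})$, let $c_{r+1}=0$, and put $\Gamma=\sum_jc_jd_j$. Multiply (6) by $c_j^2-c_{j+1}^2\ge0$ and sum over $j$:
$$\sum_i\frac{c_i^2d_i^2}{s_i}\le\frac\alpha M\Big(c_1^2N_0^2+\sum_jc_j^2(N_j^2-N_{j-1}^2)\Big)\le\frac\alpha M\Big(\frac14+\Gamma\Big).$$
By Cauchy–Schwarz, the left side is at least $\Gamma^2/M$. Hence $\alpha\ge\Gamma^2/(\Gamma+\frac14)\ge\Gamma-\frac14$.

Finally, let $v_j=N_0e^{jL/r}$. Then
$$c_jd_j\ge\frac{v_j-v_{j-1}-1}{v_j+v_{j-1}}\ge\tanh(L/2r)-\frac1{2N_0}.$$
Summing over $j$ and using $r/(2N_0)\le\frac14$ proves the theorem. ∎

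The proof allows the sampler to know the stream in advance and to receive each phase as one minibatch.

The requirement of probability one is essential. For $M>r$, take the union of an ordinary reservoir of size $K=M-r$ and an independent one-record reservoir for each stratum. This sampler is valid by symmetry. If $X_i$ counts stratum $i$ in the large reservoir, then $s_i\ge(X_i+1)/2$, and Vandermonde's identity gives
$$\mathbb E\frac1{X_i+1}\le\frac{t+1}{(K+1)(n_i+1)}.$$
So $\mathbb EV\le2t^2/(M-r)$ on our stream. The allocations that force Theorem 2 can be extremely rare, but a valid sampler cannot eliminate them.

### 4.2 A Matching Algorithm

Assume $M\ge50r$, and let $b=\lfloor\sqrt{M/r}\rfloor$.

**Definition 3.** For $\kappa\ge1$, a stream is *$\kappa$-steady* if $\sigma_i(t)\le\kappa\,\sigma_i(t')$ whenever $t'\le t$ and $n_i(t')\ge b$. It is *steady* if this holds with $\kappa=1$.

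Standard deviations may differ between strata and may fall. The interleaving of the strata is arbitrary. The stream of Section 4.1 is steady.

**Lemma 5.** *Let $E\subset(0,\infty)$ be a finite union of bounded intervals with $\ell=\int_E dv/v<\infty$. Then*
$$|E|^2\le\tanh(\ell/2)\int_E2v\,dv .$$

*Proof.* Assume $|E|>0$. Let $[A,A']$ be the interval with $A'-A=|E|$ and $A'/A=e^\ell$. Equality holds for this interval, since $\tanh(\ell/2)=(A'-A)/(A'+A)$.

The function $h(v)=v-(A+A')+AA'/v=(v-A)(v-A')/v$ is nonpositive on $[A,A']$ and positive outside it. So $\int_Eh\ge\int_A^{A'}h$. The integrals of $1$ and of $1/v$ agree on the two sets, which leaves $\int_Ev\,dv\ge\int_A^{A'}v\,dv$. ∎

**Theorem 3.** *Given $r$, $M\ge50r$, $W_0>0$ and $L>0$, put $R=1+r\tanh(L/2r)$. There is a sampler with memory $M$ that is valid as long as $W\le e^LW_0$ and has the following property. On every $\kappa$-steady stream, with probability one,*
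$$V\le\frac{\kappa^2R\,W^2}{M-7\sqrt{rM}}\qquad\text{whenever }W_0\le W\le e^LW_0.$$
*If the strata are also $\eta$-abundant at that time, then*
$$\frac V{V^*}\le\frac{\kappa^2\big(1+r\tanh(L/2r)\big)}{(1-\eta)\big(1-7\sqrt{r/M}\big)}.$$
*The sampler needs no advance knowledge of $\kappa$, $\eta$ or the $\sigma_i$.*

*Proof.* We construct quotas for QuotaSample.

*Step 1: proxy weights.* Let $\lambda_i$ be the smallest value of $\sigma_i$ seen since stratum $i$ reached $b$ records, and let $\lambda_i=0$ before then. Put $u_i=n_i\lambda_i$ and $U=\sum_iu_i\le W$. Once $n_i\ge b$, we have $u_i\le w_i\le\kappa u_i$. Each $u_i$ is nondecreasing, because after the $b$th record its new value is $\min(n_i'\lambda_i,w_i')\ge u_i$.

*Step 2: quotas.* When a record of stratum $i$ raises $U$ to $U'$, give the interval $(U,U']$ color $i$. Let $a_i$ be the length of color $i$ inside $(0,W_0]$, and let $E_i$ be the set of color $i$ beyond $W_0$. Thus $u_i=a_i+|E_i|$. With $B_0=M-7\sqrt{rM}$, define
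$$\ell_i=\int_{E_i}\frac{dv}v,\qquad\xi_i=\frac{a_i}{W_0}+\tanh\frac{\ell_i}2,\qquad x_i=\min\Big(n_i,\ b+\frac{B_0\xi_i}R\Big).$$
These quantities need $O(1)$ numbers per stratum.

*Step 3: admissibility.* Clearly $x_i$ is nondecreasing, and $x_i=n_i$ while $n_i\le b$. Coloring at position $v$ increases $\xi_i$ at rate $1/W_0$ if $v\le W_0$, and at rate $1/(2v\cosh^2(\ell_i/2))$ otherwise. This rate never increases over time, so neither does its average $\xi_i/u_i$. For $n_i\ge b$, the ratio $\xi_i/n_i$ is either identically zero or equal to $(\xi_i/u_i)\lambda_i$, a product of nonnegative nonincreasing factors. Hence $x_i/n_i$ is nonincreasing.

*Step 4: memory.* We have $\sum_i a_i\le W_0$ and $\sum_i\ell_i\le L$. Concavity of $\tanh$ on $[0,\infty)$ gives $\sum_i\xi_i\le R$. The quotas therefore total at most $B=rb+B_0\le M-6\sqrt{rM}$, which implies (3).

*Step 5: variance.* By Lemma 5 and Cauchy–Schwarz,
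$$u_i^2=(a_i+|E_i|)^2\le\xi_i\Big(a_iW_0+\int_{E_i}2v\,dv\Big).$$
The bracketed terms sum to at most $\max(U,W_0)^2\le W^2$.

A stratum that is held entirely, or has $w_i=0$, contributes nothing to $V$. By Theorem 1, every other stratum has $n_i>b$ and $s_i\ge B_0\xi_i/R>0$. Summing over these strata,
$$V\le\sum_i\frac{w_i^2}{s_i}\le\frac{\kappa^2R}{B_0}\sum_i\frac{u_i^2}{\xi_i}\le\frac{\kappa^2R\,W^2}{B_0}.$$
The bound on the ratio follows from (2). ∎

The stream of Theorem 2 meets these hypotheses with $\kappa=1$, $W_0=N_0$ and $\eta=M/N_0$, and $\eta$ can be made arbitrarily small. So for steady streams, as $r/M$ and $\eta$ tend to zero, the optimal ratio lies between $r\tanh(L/2r)-\frac12$ and $r\tanh(L/2r)+1$.

## 5 Keeping Up with VOILA on Bounded Strata

We now drop abundance and ask for the memory needed to hold, in every stratum, at least as many records as VOILA does with budget $m$. Such a sample has variance no larger than VOILA's.

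Let the allocation be computed from fixed, known values $\sigma_i\in[1,\Delta]$. The optimality conditions for (1) give it the form (see also [17])
$$m_i(t)=n_i\min\big(1,\sigma_i/\tau(t)\big).$$
Here $\tau=1$ for $t\le m$. For $t>m$, $\tau$ is determined by $\sum_i m_i=m$.

**Theorem 4.** *Consider streams of length at most a known $N\ge m$.*

1. *Let $B=r+m(1+\ln(N\Delta/m))$. A valid sampler with memory $\lceil B+3\sqrt{rB}+3r\rceil$ keeps $s_i\ge m_i$ for all $i$ at all times, with probability one.*
2. *Let $\Lambda=\ln(N/m)\to\infty$, with $\Lambda=o(r)$ and $r\le m$. Every valid sampler with this guarantee needs memory at least $(1-o(1))m\Lambda$, even when all $\sigma_i=1$.*

*In the regime of part 2, with $\Delta$ constant, the memory in part 1 is $(1+o(1))m\Lambda$.*

*Proof.* (1) The level $\tau$ is nondecreasing and at most $N\Delta/m$. So $m_i/n_i$ is nonincreasing. The running peak $\bar m_i(t)=\max_{t'\le t}m_i(t')$ has the same property, since both $\bar m_i(t-1)/n_i(t)$ and $m_i(t)/n_i(t)$ are at most $\bar m_i(t-1)/n_i(t-1)$. Hence the quotas $x_i=\min(n_i,1+\bar m_i)$ are admissible, and $\lfloor x_i\rfloor\ge m_i$.

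In one step, $m_i(t)\ge m_i(t-1)\,\tau(t-1)/\tau(t)$. The decreases in that step therefore total at most $m\ln(\tau(t)/\tau(t-1))$. A peak is at most the current value plus all decreases so far. So $\sum_i\bar m_i\le m+m\ln(N\Delta/m)$, and Theorem 1 applies.

(2) Assume $M\le m\Lambda$, since otherwise there is nothing to prove. Use the stream of Section 4.1 on $r'=\min(r,\lceil\Lambda^2\rceil)$ strata, with $q=\lceil m\Lambda\rceil$ and
$$L=\ln(N/N_0)=\Lambda-O(\ln\Lambda).$$
Let $v_j=N_0e^{jL/r'}$. At time $N_j\le v_j$, stratum $j$ has $q+N_j-N_{j-1}\ge v_j-v_{j-1}$ records. So $m_j(N_j)\ge m(1-e^{-L/r'})$. By Lemma 4, one possible allocation meets all $r'$ of these requirements. Since $L/r'\to0$,
$$M\ge m\,r'\big(1-e^{-L/r'}\big)=(1-o(1))\,m\Lambda.\qquad∎$$

## 6 Conclusions

Nguyen et al. traced the difficulty of streaming SRS to the inability to enlarge a uniform sample. When strata share memory, their guaranteed sample sizes can in fact grow, at a cost of essentially the sum of their peaks. For valid samplers with probability-one guarantees, on steady and highly abundant streams with $M\gg r$, this fixes the optimal variance ratio at $r\tanh(L/2r)$ to within an additive 1.

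Three questions remain.

1. Lemma 4 does not cover algorithms that keep a reserve of records outside the reported sample. We make no claim about them, and they may well avoid the logarithmic factor.
2. We have not determined how the ratio falls when the variance bound may fail with a small probability.
3. QuotaSample runs in polynomial time but is far slower than S-VOILA, and we have not evaluated it experimentally. A fast implementation would be useful.
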